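# A Short Proof of the Square-Root Bound for Bottleneck Labeled Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an edge-colored graph with $n$ vertices and $m$ edges, we seek an $s$-$t$ path whose most frequent color occurs as few times as possible. Hassin, Monnot and Segev showed how to find, in polynomial time, a path of value $O(\sqrt{n\,\mathrm{OPT}})$ in undirected graphs and $O(\sqrt{m\,\mathrm{OPT}})$ in directed graphs. We prove both results by one greedy graph search and one double count. The search has no parameters, and its path has value less than $\sqrt{2n\,\mathrm{OPT}}+1/2$ in both cases. A variant gives a $\sqrt{3n}$-approximation for nonnegative edge weights.

## 1 Introduction

Consider a graph $G=(V,E)$, directed or undirected, with $n$ vertices and $m$ edges, in which each edge $e$ has a single color $\mathcal L(e)\in\{c_1,\dots,c_q\}$ and a weight $w(e)\ge 0$. The number of colors is part of the input. For $F\subseteq E$, write $\mathcal L_i(F)$ for the set of edges of color $c_i$ in $F$. We fix distinct vertices $s$ and $t$, and assume that $t$ is reachable from $s$.

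In the terminology of [7], *WL-min-max $s$-$t$ path* is the problem of finding an $s$-$t$ path $P$ that minimizes $\max_i\sum_{e\in\mathcal L_i(P)}w(e)$. We call this quantity the *value* of $P$. The unit-weight case, where the value is $\max_i|\mathcal L_i(P)|$, is *UL-min-max $s$-$t$ path*. Throughout, $P^*$ is an optimal path and OPT is its value.

Hassin, Monnot and Segev [7] proved a number of independent results on bottleneck labeled paths, trees, matchings and cuts. We take as their main theorem the approximation guarantee for UL-min-max $s$-$t$ path, which comprises Theorems 7 and 8 of the conference version. All comparisons below refer to that version.

### 1.1 Our results

**Previous work:**

1. UL-min-max $s$-$t$ path is NP-hard [2]. Unless P=NP, it has no $(2-\epsilon)$-approximation for any fixed $\epsilon>0$ [7, Thm. 6].
2. In polynomial time, one can find a path of value at most $5\sqrt{n\,\mathrm{OPT}}$ in undirected graphs [7, Thm. 7], and at most $3\sqrt{m\,\mathrm{OPT}}$ in directed graphs [7, Thm. 8].

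**New results:**

1. For unit weights, a single search finds a path of value less than $\sqrt{2n\,\mathrm{OPT}}+1/2$, whether or not the graph is directed (Theorem 1). This gives both guarantees of [7], and replaces $m$ by $n$ in the directed one.
2. For nonnegative weights, the same argument yields a polynomial-time $\sqrt{3n}$-approximation (Theorem 2). This extension is not needed for the first result.

The algorithms of [7] guess OPT and fix a distance threshold. They then solve a sequence of multi-budget maximum coverage instances, using the LP rounding method of Ageev and Sviridenko [1], until the $s$-$t$ distance drops to the threshold. The selected edges are contracted in the undirected case and given length zero in the directed case, and each case has its own analysis. Solving the coverage instances greedily would avoid linear programming, but would leave the rest of this construction in place. Our proof needs no coverage problem, guess, threshold, contraction or distance computation, and it invokes no outside result.

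### 1.2 Related work

**Robust shortest paths.** In this more general problem, every edge has a cost in each of $q$ scenarios, and the worst total cost is to be minimized. Kasperski and Zieliński [8] obtained an $O(\sqrt{n\log q/\log\log q})$-approximation by repeatedly rounding a flow LP on families of disjoint cuts. Carlson, Makarychev and Mosenzon [4] report this as the best polynomial-time ratio known for general graphs. Li, Xu and Zhang [9] achieved $O(\log n\log q)$ in quasi-polynomial time. Neither guarantee implies the polynomial-time $O(\sqrt{n\,\mathrm{OPT}})$ bound, for which we know of no earlier proof other than the undirected one in [7].

**Greedy methods.** Our ingredients are classical. We grow a tree from a root, as Prim [10] and Dijkstra [5] do, and we always use a least loaded resource, as in Graham's list scheduling [6]. Greedy algorithms for paths and trees with vector costs were studied by Bilò et al. [3]. Charging progress to the number of vertices is an idea of [7], and the use of disjoint cuts that every $s$-$t$ path must cross appears in [8]. What we add is a search that produces such cuts as it runs, together with a count that turns them into a lower bound on OPT.

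## 2 Unit Weights: Directed and Undirected Paths

Say that an edge *leaves* a set $R\subseteq V$ if it can be traversed from a vertex in $R$ to a vertex outside $R$, and call the latter vertex its *head*. This convention covers both kinds of graphs. Whenever $s\in R$ and $t\notin R$, some edge of $P^*$ leaves $R$.

**The algorithm.** We keep a set $R$ of reached vertices, and a counter $\ell_i$ recording how many times color $c_i$ has been picked.

1. $R\leftarrow\{s\}$, and $\ell_i\leftarrow 0$ for every $i$.
2. While $t\notin R$:

   (a) Among the colors of the edges leaving $R$, pick a color $c_i$ with smallest counter, and increase $\ell_i$ by one.

   (b) Add to $R$, simultaneously, the heads of all $c_i$-colored edges leaving $R$. For each added vertex, record one such edge leading to it.
3. Return the $s$-$t$ path $P$ in the tree of recorded edges.

**Theorem 1.** *For unit weights, in a directed or undirected graph, $P$ has fewer than $\sqrt{2n\,\mathrm{OPT}}+1/2$ edges of each color.*

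*Proof.* Let $\ell_1,\dots,\ell_q$ denote the final counters, and let $\lambda=\max_i\ell_i$. Every iteration adds a vertex, so $\sum_i\ell_i\le n-1$. The successive edges of $P$ are recorded in strictly increasing iterations, so $|\mathcal L_i(P)|\le\ell_i\le\lambda$. It remains to bound $\lambda$.

For $j=0,\dots,\lambda-1$, consider the start of the first iteration that raises a counter to $j+1$. At this moment no counter exceeds $j$, and the smallest counter of a color leaving $R$ is $j$. Thus every color leaving $R$ has counter exactly $j$. Choose an edge $e_j\in P^*$ that leaves $R$ at this moment.

The edges $e_0,\dots,e_{\lambda-1}$ are distinct: after an iteration raises the counter of the color of $e_j$ beyond $j$, both endpoints of $e_j$ are in $R$ by step 2b, so $e_j$ never leaves $R$ again.

Now add up, over the edges of $P^*$, the final counters of their colors. The edge $e_j$ contributes at least $j$, and therefore

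$$
\frac{\lambda(\lambda-1)}2=\sum_{j=0}^{\lambda-1}j\;\le\;\sum_{i=1}^q|\mathcal L_i(P^*)|\,\ell_i\;\le\;(n-1)\,\mathrm{OPT}. \tag{1}
$$

Since $\mathrm{OPT}\ge1$, we get $(\lambda-1/2)^2\le 2(n-1)\mathrm{OPT}+1/4<2n\,\mathrm{OPT}$. $\square$

**The bounds of [7].** There are at most $n-1$ iterations, each requiring two scans of the edges, so the running time is polynomial. The undirected bound $5\sqrt{n\,\mathrm{OPT}}$ is immediate. For the directed bound, discard the vertices unreachable from $s$, so that $n-1\le m$. Then (1) gives $\lambda\le\sqrt{2m\,\mathrm{OPT}}+1\le3\sqrt{m\,\mathrm{OPT}}$.

**Tightness of the analysis.** The constant $\sqrt2$ cannot be lowered for this algorithm. For $k\ge2$, join $s$ to $t$ by two internally disjoint paths of $k$ edges. Color the first $c_1,\dots,c_k$ in this order, and the second entirely $c_{k+1}$. For each $i\le k$, attach to $s$ a dead-end path of $i-1$ edges of color $c_i$. Then $n=k(k+3)/2$ and $\mathrm{OPT}=1$.

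Break ties in favor of the largest index. The search proceeds in rounds, where round $j<k$ picks $c_{k+1},c_k,\dots,c_j$ and advances one edge along each $s$-$t$ path. Round $k$ begins with $c_{k+1}$ and reaches $t$ along the second path, whose value is $k>\sqrt{2n}-3/2$.

## 3 Nonnegative Weights: A $\sqrt{3n}$-Approximation

In Section 2, an edge leaving $R$ waits for the counter of its color to advance by one. We now make it wait for an advance of $w(e)$.

**The algorithm.** Let $W$ be the largest weight on $P^*$, and note that $W\le\mathrm{OPT}$. We may treat $W$ as known: run the procedure below for each of the at most $m$ edge weights, skip those for which step 1 makes $t$ unreachable, and keep the best path.

1. Remove the edges heavier than $W$. Set $R\leftarrow\{s\}$, and $\ell_i\leftarrow0$ for every $i$.
2. While $t\notin R$:

   (a) For each edge $e$ that leaves $R$ for the first time, let $a_e$ be the current counter of its color, and let $b_e=a_e+w(e)$.

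   (b) Pick an edge $f$ leaving $R$ with smallest $b_f$. Set the counter of its color to $b_f$, record $f$, and add its head to $R$.
3. Return the $s$-$t$ path $P$ in the tree of recorded edges.

**Theorem 2.** *For nonnegative weights, in a directed or undirected graph, the value of $P$ is at most $\sqrt{3nW\cdot\mathrm{OPT}}\le\sqrt{3n}\cdot\mathrm{OPT}$.*

*Proof.* As long as an edge $e$ leaves $R$, the counter of its color lies in $[a_e,b_e]$. This holds when $a_e$ is assigned. It is preserved when an edge $f$ of the same color is picked, since the counter was at most $b_f$ by induction, and $b_f\le b_e$ by the choice of $f$. Hence counters never decrease, and each iteration raises their sum by at most $W$. The final counters thus satisfy $\sum_i\ell_i\le(n-1)W$. Let $\lambda=\max_i\ell_i$.

If $e$ precedes $f$ on $P$ and both have color $c_i$, then $e$ is picked before $a_f$ is assigned, so $b_e\le a_f$. The intervals $[a_e,b_e)$ for $e\in\mathcal L_i(P)$ are therefore disjoint subsets of $[0,\ell_i]$. It follows that the value of $P$ is at most $\lambda$.

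Let $Q$ be the set of edges of $P^*$ that are ever processed in step 2a. For $x\in[0,\lambda)$, consider the first iteration that raises a counter above $x$, and an edge $e\in P^*$ that leaves $R$ at its start. We have $a_e\le x$ because no counter has yet exceeded $x$, and $b_e>x$ by the choice in step 2b. So the intervals $[a_e,b_e)$ for $e\in Q$ cover $[0,\lambda)$, and

$$
\begin{aligned}
\frac{\lambda^2}{2}
&\le\sum_{e\in Q}\int_{a_e}^{b_e}x\,dx
=\sum_{e\in Q}w(e)\,a_e+\frac12\sum_{e\in Q}w(e)^2\\
&\le \mathrm{OPT}\sum_{i=1}^q\ell_i+\frac{(n-1)W^2}{2}
\le\frac32\,(n-1)\,W\cdot\mathrm{OPT}.
\end{aligned}
$$

The second inequality holds because $a_e\le\ell_i$ for $e\in\mathcal L_i(Q)$, each $\mathcal L_i(Q)$ has weight at most OPT, and $|Q|\le n-1$. The last one uses $\sum_i\ell_i\le(n-1)W$ and $W\le\mathrm{OPT}$. $\square$
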